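# A Rate-Optimal Design of Time Series Experiments with Arbitrary Known Carryover Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time series experiment, a single unit is switched between treatment and control, and each outcome may depend on the assignments in a window of past periods. The usual designs give all windows the same length, so a few slow outcomes set the pace of the whole experiment. In this paper every outcome has its own window, an arbitrary interval known in advance. For bounded potential outcomes, we determine the minimax mean squared error for the total treatment effect, over all non-adaptive designs and all estimators, up to absolute constants. The answer holds for every horizon and every family of windows. It is the value of an explicit optimization problem with one constraint per time interval, and it is attained by a sampling design with a linear estimator that is balanced at every time scale. With one outcome in each of $T$ periods, the risk is at most of order the average window length divided by $T$. The lengths alone do not determine it: reordering them can change the rate from $\sqrt{\log T}/T$ to $(\log T)/T$.

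## 1 Introduction

Time series experiments [2, 3] let a marketplace test a policy on an entire city at once. The price is temporal interference, which is usually handled by fixing a single carryover length. Under that assumption, [3] finds the minimax design with independent coin flips, and [6] studies random switching durations. The starting point of our work is [1], which takes one period to be as long as the carryover. It proposes a balanced design and shows that this design is within a factor of two of the best design for the Horvitz–Thompson estimator [5]. A separate line of work replaces the finite length by a uniform mixing rate [7].

Carryover is rarely uniform. An instant order may depend on the last few minutes of a policy, while a scheduled delivery depends on the last few days. A common length must accommodate the slowest outcome, and one window as long as the experiment makes every such guarantee vacuous. We therefore ask how accurate a time series experiment can be for a given family of windows.

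The general theory of network interference gives partial answers. The Conflict Graph Design [9] has variance $O(\lambda/n)$, where $n$ is the number of outcomes and $\lambda$ is the largest eigenvalue of the graph of conflicting exposures. The minimax analysis in [8] improves this bound by discarding outcomes and adds lower bounds, but the two sides do not match in general. For the total effect, [10] obtains matching bounds on graphs of restricted growth, where the average degree governs the rate. Windows of very different lengths can violate that growth condition. We will see that neither the eigenvalue nor the average degree then gives the rate.

In this work we find the rate for all families of known windows, assuming bounded outcomes and non-adaptive designs. The proof develops two ideas from [1]. Its global balance becomes a local balance, imposed through the estimator at every scale. Its lower bound from disjoint blocks becomes a prior with one component for every interval. We also determine, within a factor $\pi/2$, the smallest worst-case variance of an unbiased estimator when the treatment has no effect. This can be polynomially smaller than the minimax risk.

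## 2 Setups and notations

### 2.1 The assignment path and the potential outcomes

There are $T$ periods and $n$ outcomes. An assignment path is a vector $\boldsymbol w\in\{0,1\}^T$, and $Y_i(\boldsymbol w)$ is the value that outcome $i\in[n]$ takes under this path. The collection $\mathbb Y$ of potential outcomes is fixed. The experimenter draws a random path $\boldsymbol W$ and observes $Y_i=Y_i(\boldsymbol W)$ for all $i$.

For a vector $p$ and an index set $A$, write $p(A)=\sum_{i\in A}p_i$. The letter $C$ denotes absolute constants, which may differ between occurrences.

### 2.2 Temporal interference

**Assumption 1 (Known carryover windows).** *Each outcome $i$ has a known, fixed, nonempty interval of periods $I_i=[s_i,r_i]\subseteq[T]$ such that $Y_i(\boldsymbol w)=Y_i(\boldsymbol w')$ whenever $\boldsymbol w$ and $\boldsymbol w'$ agree on $I_i$.*

The windows may overlap, nest or coincide. The dependence on the assignments inside a window is unrestricted.

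### 2.3 The causal effect

The estimand is the total treatment effect

$$\tau=\sum_{i=1}^n d_i,\qquad d_i=Y_i(\mathbf 1)-Y_i(\mathbf 0).$$

Averaging weights are absorbed into the outcomes, so $\tau$ also covers weighted and time-averaged effects.

## 3 Problem formulation

**Assumption 2 (Bounded potential outcomes).** *There are known $B_i>0$ such that $Y_i(\boldsymbol w)\in[0,B_i]$ for all $i$ and $\boldsymbol w$.*

Let $\mathcal Y$ be the set of all $\mathbb Y$ satisfying Assumptions 1 and 2. A *design* $\eta$ is a joint distribution of $\boldsymbol W$ and any auxiliary randomness. As in [1, 8, 10], it does not react to observed outcomes. An *estimator* is any measurable function of the path, the auxiliary randomness and the observed outcomes. It may be biased or nonlinear. The minimax risk is

$$R^*=\inf_{\eta,\widehat\tau}\ \sup_{\mathbb Y\in\mathcal Y}\ \mathbb E_\eta\big[(\widehat\tau-\tau)^2\big].$$

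For a nonempty interval $J\subseteq[T]$, consider the outcomes whose windows cover it and those whose windows meet it:

$$\mathcal C_J=\{i:J\subseteq I_i\},\qquad \mathcal M_J=\{i:J\cap I_i\neq\emptyset\}.$$

We call $p\in[0,\infty)^n$ *admissible* if

$$p(\mathcal C_J)\,p(\mathcal M_J)\le1\quad\text{for every interval }J. \tag{1}$$

Our answer is expressed through

$$\Phi=\min_{p\text{ admissible}}\ \Big\{\Big(\sum_{i:\,p_i=0}B_i\Big)^2+\sum_{i:\,p_i>0}\frac{B_i^2}{p_i}\Big\}. \tag{2}$$

One should read $p_i$ as the rate at which outcome $i$ is sampled. The first term in (2) is the squared bias from ignored outcomes, and the second is a sampling variance.

When $J$ is a single period, (1) says that the windows containing it have total rate at most one. In particular, the admissible set is compact and the minimum in (2) is attained.

For longer $J$, the constraint has a different meaning. Sampling a window in $\mathcal C_J$ freezes the assignment on $J$, which puts about $p(\mathcal M_J)$ observations at risk together. These bursts contribute a variance of about $p(\mathcal C_J)p(\mathcal M_J)^2$ to the number of observations. Condition (1) keeps this below the ordinary sampling variance $p(\mathcal M_J)$.

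## 4 The design of time series experiments

### 4.1 A locally balanced procedure

Fix an admissible $p$. Discard the outcomes with $p_i=0$, and label the others so that $s_1\le s_2\le\cdots$. The *shadow* of outcome $u$ and its mass are

$$S_u=\{i>u:s_i\le r_u\},\qquad L_u=p(S_u).$$

A nonempty shadow is a block of consecutive indices beginning at $u+1$. With $q_i=p_i/2$, the design has three steps.

1. Draw independent $N_i\sim\mathrm{Bernoulli}(q_i)$ and independent uniform signs $X_i\in\{-1,1\}$.
2. Select outcome $i$ if $N_i=1$ and $N_u=0$ for every $u$ with $i\in S_u$. The selected windows are disjoint.
3. Assign each selected window $I_i$ to treatment if $X_i=1$ and to control if $X_i=-1$. Assign all other periods to control.

Resolving conflicts by priority in this way follows [9]; see also the ordered-proposal design in [10]. The new ingredients are the rates (1) and the correction below.

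For $u\le i$, define

$$M_{u,i}=\prod_{v<u:\ i\in S_v}\frac{1-N_v}{1-q_v},\qquad Z_i=\frac{2X_iY_i\,N_iM_{i,i}}{q_i}.$$

Then $Z_i$ is the inverse probability weighted estimate of $d_i$. Condition (1) controls the bursts in $\sum_iZ_i$ at each time scale, but their contributions can accumulate across scales. To prevent this, we balance each large shadow against the preceding stretch of equal mass.

Lay the outcomes on the real line, giving outcome $i$ the cell $c_i=(z_{i-1},z_i]$, where $z_i=p_1+\dots+p_i$ and $z_0=0$. Call $u$ *long* if $L_u>1$. For long $u$, set

$$K_u=(z_{u-1}-L_u,\ z_{u-1}],\qquad \alpha_{u,i}=\frac{|c_i\cap K_u|}{p_i},\qquad \beta_u=\frac1{L_u}\sum_{i\in S_u}p_iM_{u,i}.$$

The interval $K_u$ may extend below zero. Our estimator is

$$\widehat\tau_p=\sum_iZ_i+\sum_{u\text{ long}}\frac{N_u-q_u}{1-q_u}\,P_u,\qquad P_u=\beta_u\sum_{i<u}\alpha_{u,i}Z_i. \tag{3}$$

When $N_u=1$, the prediction $P_u$ stands in for the lost shadow. The correction has mean zero, as in the difference estimators of survey sampling [13].

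**Theorem 1.** *Under Assumption 1, for every admissible $p$ and all real potential outcomes,*

$$\mathbb E[\widehat\tau_p]=\sum_{i:\,p_i>0}d_i,\qquad \operatorname{Var}(\widehat\tau_p)\le C\sum_{i:\,p_i>0}\frac{Y_i(\mathbf 1)^2+Y_i(\mathbf 0)^2}{p_i}.$$

Appendix A.1 contains the proof. No smoothness of the outcomes is needed. The predictions may be poor at any one scale, but a square-function inequality bounds their total error over all scales.

### 4.2 Performance analysis

The next result shows that no other procedure can improve on (2) by more than a constant factor.

**Theorem 2.** *Under Assumptions 1 and 2, every non-adaptive design and every estimator have worst-case mean squared error at least $\Phi/50000$.*

The proof, in Appendix A.2, converts the Lagrange multipliers of (1) into a prior. The prior attaches two latent variables to each interval, and any assignment path hides one of them. Applying Theorem 1 to a minimizer of (2) now gives our main result.

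**Theorem 3.** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 2, the minimax risk over non-adaptive designs and all estimators satisfies*

$$c\,\Phi\le R^*\le C\,\Phi$$

*for all $T$, $n$, windows $I_i$ and bounds $B_i$. The procedure of Section 4.1, with $p$ minimizing (2), attains the upper bound.*

The procedure uses the bounds $B_i$ only through their ratios. Although (2) involves a choice of which outcomes to ignore, it can be approximated by convex optimization.

**Proposition 4.** *An admissible $p$ whose objective in (2) is at most $9\Phi$ can be read off from the solution of a semidefinite program of size polynomial in $n$ and $T$.*

The program is given in Appendix A.3.

### 4.3 One outcome per period

In the *standard case*, $n=T$, outcome $t$ has a window $I_t=[t-\ell_t+1,t]\subseteq[T]$ of length $\ell_t$, and $B_t=B/T$. Thus $\tau$ is the time-averaged effect for outcomes in $[0,B]$. Let $\nu(\ell)=\#\{t:\ell_t\ge\ell\}$.

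**Proposition 5.** *In the standard case,*

$$\frac1{36}\max_{\ell\ge1}\ \nu(\ell)\min\{\nu(\ell),\ell\}\ \le\ \frac{T^2\Phi}{B^2}\ \le\ \min_{\ell\ge0}\Big\{\nu(\ell+1)^2+4\sum_{t:\,\ell_t\le\ell}\ell_t\Big\}.$$

**Corollary 6.** *In the standard case, $R^*\le CB^2\bar\ell/T$, where $\bar\ell$ is the average window length. Suppose further that, for a fixed $\gamma>0$, we have $\nu(\ell)\asymp T\ell^{-\gamma}$ uniformly over $1\le\ell\le T^{1/(1+\gamma)}$. Then, however the lengths are arranged in time,*

$$R^*\asymp\begin{cases}B^2/T,&\gamma>1,\\ B^2\,T^{-2\gamma/(1+\gamma)},&\gamma<1.\end{cases}$$

*The implied constants depend only on $\gamma$ and the constants in the hypothesis.*

At the critical exponent $\gamma=1$, the arrangement matters.

**Proposition 7.** *In the standard case, let $T=2^K\to\infty$, and let $\ell_t$ be the largest power of two dividing $t$. Then*

$$R^*\asymp B^2\sqrt{\log T}/T.$$

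*If the same lengths are placed in nondecreasing order, then $R^*\asymp B^2(\log T)/T$.*

These three results are proved in Appendices A.4 and A.5.

The first arrangement in Proposition 7 separates (2) from the earlier benchmarks. Its longest window has length $T$, so a bound based on a common length gives no consistency. Its average conflict degree is of order $\log T$, which overstates the risk.

The spectral bound is polynomially larger, even after discarding outcomes. If $k\le T/8$ outcomes are discarded, some window of length $\ell\asymp T/(k+1)$ contains no discarded period. That window gives a star with $\ell-1$ leaves in the conflict graph, so $\lambda\ge\sqrt{\ell-1}$. The resulting bound $(k/T)^2+\lambda/T$ is therefore at least of order $T^{-4/5}$ for every $k$.

## 5 Inference and testing

Consider the null hypothesis

$$H_0:\ Y_i(\mathbf 1)=Y_i(\mathbf 0)\quad\text{for all }i.$$

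Under $H_0$, a selected outcome does not depend on any of the signs. Redrawing the signs while holding the selected set fixed therefore gives a finite-sample valid randomization test, for any statistic of the selected outcomes and their signs.

For testing, the variance under $H_0$ is of separate interest. Let $V_0$ be the infimum of the worst-case variance over those $\mathbb Y\in\mathcal Y$ that satisfy $H_0$. The infimum is over all designs and all estimators that are unbiased for $\tau$ on the whole of $\mathcal Y$. This quantity is governed by the single-period constraints alone.

**Theorem 8.** *Under Assumptions 1 and 2,*

$$\frac2\pi\,\Psi\le V_0\le\Psi,\qquad \Psi=\min\Big\{\sum_i\frac{B_i^2}{p_i}:\ p>0,\ \sum_{i:\,t\in I_i}p_i\le1\text{ for all }t\Big\}.$$

See Appendix A.6 for the proof.

The worst-case outcomes found in [1] satisfy $H_0$. With unequal windows, the null can be much easier than the worst case. Take the standard case with $T=a^3$ for an integer $a\ge2$. Let $\ell_t=a^2$ when $t\ge a^2$ is a multiple of $a$, and let $\ell_t=1$ otherwise. Giving rate $1/(2a)$ to the long windows and $1/2$ to the others shows that $V_0\le4B^2/T$. In contrast, Theorem 3 and Proposition 5 give $R^*\asymp B^2T^{-2/3}$.

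## 6 Concluding remarks

For bounded outcomes with known carryover windows, problem (2) gives the minimax risk of a non-adaptive time series experiment up to absolute constants. We have not optimized these constants, and we do not treat unknown windows or outcome-adaptive designs.

The proof of Theorem 2 never uses the order of time. It applies to arbitrary exposure sets when $J$ ranges over all nonempty sets. The proof of Theorem 1 is one-dimensional, so the corresponding question for panel experiments with spatial interference is not settled here.

## A Proof of main results

### A.1 Proof of Theorem 1

If $i\in S_u$, then $I_u$ contains $s_i$. Applying (1) to $J=\{s_i\}$ gives

$$p_i+\sum_{u:\,i\in S_u}p_u\le1. \tag{4}$$

Hence $\prod_{v:\,i\in S_v}(1-q_v)\ge1/2$, and so $M_{u,i}$ and $\beta_u$ lie in $[0,2]$.

Partition the long outcomes into classes $\mathcal U_k=\{u:2^k<L_u\le2^{k+1}\}$ for $k\ge0$. For long $u$, let

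$$E_u=[z_{u-1}-L_u,\ z_u+L_u].$$

This interval contains $K_u$ and the cells of $S_u$, whose union is $(z_u,z_u+L_u]$. If $u\in\mathcal U_k$, its length is at most $3L_u\le6\cdot2^k$.

**Lemma 9.** *For every $x\in\mathbb R$ and $k\ge0$,*

$$\sum_{u\in\mathcal U_k:\ x\in E_u}p_u\le48\cdot2^{-k}.$$

*Proof.* Partition $\mathbb R$ into half-open intervals of length $2^{k-1}$. For each $u$ in the sum, $(z_u,z_u+L_u]$ contains one of these intervals, say $\Delta$. Since $\Delta\subseteq[x-6\cdot2^k,x+6\cdot2^k]$, there are at most 24 possibilities for $\Delta$.

Fix one of them, and let $a\le b$ be the indices of the first and last cells meeting it. Put $J=[s_a,s_b]$. All of $a,\dots,b$ belong to $\mathcal M_J$, so $p(\mathcal M_J)\ge2^{k-1}$.

If $\Delta\subseteq(z_u,z_u+L_u]$, then $a,b\in S_u$. Thus $s_u\le s_a\le s_b\le r_u$, which means $u\in\mathcal C_J$. By (1), these $u$ have total rate at most $2^{1-k}$. □

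The next lemma is a weighted form of the classical almost-orthogonality argument for wavelet-like families [12].

**Lemma 10.** *For each long $u$, let $\psi_u$ be a step function on $\mathbb R$ that vanishes outside $E_u$. Suppose that $\int\psi_u=0$, that $\int|\psi_u|\le4L_u$, and that $\psi_u$ has total variation at most 8. Then, for every $y\in L^2(\mathbb R)$,*

$$\sum_{u\text{ long}}p_u\langle y,\psi_u\rangle^2\le C\|y\|_2^2.$$

*Proof.* Expand $y=\sum_\Delta y_\Delta h_\Delta$ in the orthonormal Haar basis, indexed by the dyadic intervals of $\mathbb R$. If $|\Delta|=2^j$, then

$$|\langle h_\Delta,\psi_u\rangle|\le\min\Big\{2^{j/2}\operatorname{osc}_\Delta\psi_u,\ \ 2^{-j/2}\int_\Delta|\psi_u|\Big\}.$$

Let $u\in\mathcal U_k$. Over the intervals of one length, the oscillations sum to at most 8 and the integrals sum to at most $8\cdot2^k$. Therefore

$$\sum_{|\Delta|=2^j}\langle h_\Delta,\psi_u\rangle^2\le64\min\{2^j,2^{2k-j}\}=64\cdot2^{k-|j-k|}. \tag{5}$$

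Write $\Delta\sim u$ if $E_u$ contains an endpoint or the midpoint of $\Delta$. Otherwise $h_\Delta$ is constant on $E_u$, so $\langle h_\Delta,\psi_u\rangle=0$.

For $\delta\in\mathbb Z$ and $u\in\mathcal U_k$, put

$$A_{u,\delta}=\sum_{|\Delta|=2^{k+\delta}}y_\Delta\langle h_\Delta,\psi_u\rangle.$$

By Cauchy–Schwarz and (5),

$$A_{u,\delta}^2\le64\cdot2^{k-|\delta|}\sum_{|\Delta|=2^{k+\delta},\ \Delta\sim u}y_\Delta^2.$$

Lemma 9, applied at three points, gives $\sum_{u\in\mathcal U_k:\,\Delta\sim u}p_u\le144\cdot2^{-k}$. Summing over $u\in\mathcal U_k$ and then over $k$ yields

$$\sum_{u\text{ long}}p_uA_{u,\delta}^2\le C\,2^{-|\delta|}\|y\|_2^2.$$

Since $\langle y,\psi_u\rangle=\sum_\delta A_{u,\delta}$, Minkowski's inequality completes the proof. □

*Proof of Theorem 1.* Put

$$\sigma_i=\frac{Y_i(\mathbf 1)^2+Y_i(\mathbf 0)^2}{p_i},\qquad e_u=\frac{N_u-q_u}{1-q_u}.$$

Then $d_i^2/p_i\le2\sigma_i$. Also, $e_u$ has mean zero and variance $q_u/(1-q_u)\le p_u$.

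*Step 1: a martingale decomposition.* Let $\mathcal F_u$ be generated by $(N_v,X_v)_{v\le u}$. If $N_iM_{i,i}\ne0$, then $i$ is selected and $X_i$ determines $Y_i$. Hence $Z_i$ is $\mathcal F_i$-measurable, and

$$\mathbb E[Z_i\mid\mathcal F_{i-1}]=M_{i,i}d_i,\qquad \mathbb E Z_i^2\le16\sigma_i.$$

The variables $U_i=Z_i-M_{i,i}d_i$ are therefore martingale differences with $\mathbb EU_i^2\le16\sigma_i$.

For $u<i$, we have $M_{u+1,i}=M_{u,i}(1-e_u)$ if $i\in S_u$, and $M_{u+1,i}=M_{u,i}$ otherwise. Telescoping from $M_{1,i}=1$ gives

$$Z_i-d_i=U_i-\sum_{u:\,i\in S_u}e_uM_{u,i}d_i. \tag{6}$$

Let $Q_u=\sum_{i\in S_u}M_{u,i}d_i$, and set $P_u=0$ when $u$ is not long. By (3) and (6),

$$\widehat\tau_p-\sum_id_i=\sum_iU_i-\sum_ue_u(Q_u-P_u).$$

Both $Q_u$ and $P_u$ are $\mathcal F_{u-1}$-measurable, so both sums on the right are sums of martingale differences. This proves the formula for the mean, and it gives

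$$\operatorname{Var}(\widehat\tau_p)\le32\sum_i\sigma_i+2\sum_up_u\,\mathbb E(Q_u-P_u)^2. \tag{7}$$

*Step 2: small shadows.* If $L_u\le1$, Cauchy–Schwarz gives

$$Q_u^2\le4L_u\sum_{i\in S_u}\frac{d_i^2}{p_i}\le8\sum_{i\in S_u}\sigma_i.$$

By (4), these $u$ contribute at most $8\sum_i\sigma_i$ to the last sum in (7).

*Step 3: large shadows with exact predictors.* For long $u$, let $\bar P_u=\beta_u\sum_i\alpha_{u,i}d_i$. Define $y=d_i/p_i$ on $c_i$, and $y=0$ outside the cells. Then $\|y\|_2^2\le2\sum_i\sigma_i$, and

$$Q_u-\bar P_u=\langle y,\psi_u\rangle,\qquad \psi_u=\sum_{i\in S_u}M_{u,i}\mathbb 1_{c_i}-\beta_u\mathbb 1_{K_u}.$$

The definition of $\beta_u$ gives $\int\psi_u=0$ and $\int|\psi_u|=2\beta_uL_u\le4L_u$.

As $i$ increases through $S_u$, the set $\{v<u:i\in S_v\}$ shrinks. The product $M_{u,i}$ is zero while this set contains some $v$ with $N_v=1$. Afterwards it is nonincreasing and at most 2. Each of the two parts of $\psi_u$ thus has total variation at most 4. Lemma 10 applies to every realization and gives

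$$\sum_{u\text{ long}}p_u(Q_u-\bar P_u)^2\le C\sum_i\sigma_i.$$

*Step 4: the cost of estimating the predictors.* Let $u\in\mathcal U_k$. The coefficients $\alpha_{u,i}\in[0,1]$ are deterministic. Using $\beta_u\le2$, (6), and orthogonality of martingale differences,

$$\mathbb E(P_u-\bar P_u)^2\le C\sum_i\alpha_{u,i}\sigma_i+C\sum_vp_v\,\mathbb E\Big(\sum_{i\in S_v}\alpha_{u,i}M_{v,i}d_i\Big)^2.$$

We have $\sum_{i\in S_v}\alpha_{u,i}p_i\le\min\{L_u,L_v\}$. By Cauchy–Schwarz, the last square is therefore at most

$$8\min\{L_u,L_v\}\sum_{i\in S_v}\alpha_{u,i}\sigma_i.$$

For fixed $i$, use (4) for the $v$ that are not long, and Lemma 9 at $x=z_i$ for the others. This gives

$$\sum_{v:\,i\in S_v}p_v\min\{L_u,L_v\}\le1+\sum_{j\ge0}48\cdot2^{-j}\min\{2^{k+1},2^{j+1}\}\le C(k+1).$$

Thus $\mathbb E(P_u-\bar P_u)^2\le C(k+1)\sum_i\alpha_{u,i}\sigma_i$.

Averaging Lemma 9 over $x\in c_i$ gives $\sum_{u\in\mathcal U_k}p_u\alpha_{u,i}\le48\cdot2^{-k}$. Consequently,

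$$\sum_{u\text{ long}}p_u\,\mathbb E(P_u-\bar P_u)^2\le C\sum_{k\ge0}(k+1)2^{-k}\sum_i\sigma_i\le C\sum_i\sigma_i.$$

Substituting Steps 2–4 into (7) proves the theorem. □

### A.2 Proof of Theorem 2

*Step 1: a smooth version of (2).* For $\rho\ge0$, let

$$F(\rho)=\min_{p\text{ admissible}}\sum_i\frac{B_i^2}{\rho p_i+B_i}.$$

This function is continuous, positive and nonincreasing, so $F(\rho)=\rho$ for some $\rho>0$. Fix this $\rho$ and a minimizer $p$, and put $x_i=p_i+B_i/\rho$. Then

$$\sum_iB_i^2/x_i=\rho^2.$$

Let $D=\{i:p_i<B_i/\rho\}$. On $D$ we have $B_i^2/x_i\ge\rho B_i/2$, so $\sum_{i\in D}B_i\le2\rho$. Outside $D$ we have $x_i\le2p_i$. Setting $p$ to zero on $D$ preserves admissibility. These facts give

$$\Phi\le6\rho^2,\qquad x(A)\le2p(A)+2\quad\text{for all }A\subseteq[n]. \tag{8}$$

*Step 2: multipliers.* Karush–Kuhn–Tucker multipliers exist at a minimum of a smooth problem with finitely many inequality constraints whenever some direction strictly improves every active constraint to first order [11]. The direction $-p+\epsilon\mathbf 1$ does so for small $\epsilon>0$, because the left side of (1) is homogeneous of degree two.

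Hence there are $\lambda_J\ge0$, supported on the intervals with $p(\mathcal C_J)p(\mathcal M_J)=1$, such that

$$\Lambda_i:=\sum_{J:\,i\in\mathcal C_J}\lambda_Jp(\mathcal M_J)+\sum_{J:\,i\in\mathcal M_J}\lambda_Jp(\mathcal C_J)\ \ge\ \frac{B_i^2}{x_i^2}, \tag{9}$$

with equality when $p_i>0$. For the rest of this proof, $J$ ranges over these active intervals.

Define $\kappa_i=B_i^2/(x_i\Lambda_i)$ and $\mu_J=\sqrt{\lambda_Jp(\mathcal M_J)}$. By (9),

$$p_i\le\kappa_i\le x_i,\qquad \kappa_i^2\Lambda_i\le B_i^2,\qquad \kappa_i\Lambda_i\le\rho B_i,\qquad \sum_i\kappa_i\Lambda_i=\rho^2. \tag{10}$$

Since $\mathcal C_J\subseteq\mathcal M_J$, an active interval has $p(\mathcal C_J)\le1\le p(\mathcal M_J)$. By (8), it follows that $\kappa(\mathcal C_J)\le4$ and $\kappa(\mathcal M_J)\le4p(\mathcal M_J)$. Using also $p(\mathcal C_J)\le\kappa(\mathcal C_J)$, we obtain

$$\rho^2=\sum_J\lambda_J\big[\kappa(\mathcal C_J)p(\mathcal M_J)+\kappa(\mathcal M_J)p(\mathcal C_J)\big]\le5\sum_J\mu_J^2\kappa(\mathcal C_J). \tag{11}$$

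*Step 3: the prior.* Take independent variables $\theta\sim\mathcal N(0,\rho^{-2})$ and $\varepsilon_J,\zeta_J\sim\mathcal N(0,1)$. Put $\xi_J=\mu_J\theta+\varepsilon_J$, and define

$$G_i^1=\frac{\kappa_i}{B_i}\sum_{J:\,i\in\mathcal C_J}\mu_J\xi_J,\qquad G_i^0=\frac{p_i}{B_i}\sum_{J:\,i\in\mathcal M_J}\frac{\mu_J}{p(\mathcal M_J)}\zeta_J.$$

For active $J$ we have $\mu_J^2/p(\mathcal M_J)^2=\lambda_Jp(\mathcal C_J)$. Hence (9) and (10) give

$$\operatorname{Var}G_i^1\le\frac{\kappa_i^2\Lambda_i}{B_i^2}+\frac{\kappa_i^2\Lambda_i^2}{\rho^2B_i^2}\le2,\qquad \operatorname{Var}G_i^0\le\frac{p_i^2\Lambda_i}{B_i^2}\le1.$$

Let $H$ be the standard normal distribution function. Set $Y_i(\boldsymbol w)=B_iH(G_i^a)$ if $\boldsymbol w$ is constant and equal to $a\in\{0,1\}$ on $I_i$, and set $Y_i(\boldsymbol w)=0$ otherwise. Every draw belongs to $\mathcal Y$.

*Step 4: the Bayes risk.* Condition on the path $\boldsymbol w$ and the auxiliary randomness, which are independent of the prior. Let $O$ be the set of active intervals on which $\boldsymbol w$ is identically one.

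If $I_i$ is fully treated and $i\in\mathcal C_J$, then $J\in O$. If $I_i$ is fully in control and $i\in\mathcal M_J$, then $J\notin O$. The observed outcomes are therefore functions of $(\xi_J)_{J\in O}$ and $(\zeta_J)_{J\notin O}$.

Consider the centered Gaussian variable

$$\Gamma=\rho^2\theta-\sum_{J\in O}\mu_J(\varepsilon_J+\zeta_J).$$

It satisfies

$$\operatorname{Cov}(\Gamma,\xi_J)=\mu_J\mathbb 1\{J\notin O\},\qquad \operatorname{Cov}(\Gamma,\zeta_J)=-\mu_J\mathbb 1\{J\in O\}.$$

Thus $\Gamma$ is independent of the observed outcomes.

For centered, jointly Gaussian $\Gamma$ and $G$, integration by parts gives

$$\mathbb E[\Gamma H(G)]=\frac{\operatorname{Cov}(\Gamma,G)}{\sqrt{2\pi(1+\operatorname{Var}G)}}.$$

Here $\operatorname{Cov}(\Gamma,G_i^1)\ge0\ge\operatorname{Cov}(\Gamma,G_i^0)$, and all variances of the $G_i^a$ are at most 2. Summing over $i$ gives

$$\mathbb E[\Gamma\tau]\ge\frac g{\sqrt{6\pi}},\qquad g=\sum_{J\notin O}\mu_J^2\kappa(\mathcal C_J)+\sum_{J\in O}\mu_J^2.$$

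By (11) and $\kappa(\mathcal C_J)\le4$, we have $g\ge\rho^2/20$. Hence

$$\operatorname{Var}\Gamma=\rho^2+2\sum_{J\in O}\mu_J^2\le22g.$$

An estimator with finite conditional Bayes risk satisfies $\mathbb E[\Gamma\widehat\tau]=0$. Cauchy–Schwarz and (8) then give

$$\mathbb E(\widehat\tau-\tau)^2\ge\frac{(\mathbb E[\Gamma\tau])^2}{\operatorname{Var}\Gamma}\ge\frac g{132\pi}\ge\frac{\rho^2}{2640\pi}\ge\frac\Phi{50000}.$$

This holds for every path, so it survives averaging over the design. The worst-case risk is at least the Bayes risk. □

### A.3 Proof of Proposition 4

Minimize $\sum_iB_i^2x_i$ over $x,b\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$, subject to $A_{ij}\ge1-b_i-b_j$ for all $i,j$ and

$$\begin{pmatrix}1&b^\top\\ b&\operatorname{diag}(x)\end{pmatrix}\succeq0,\qquad \begin{pmatrix}\operatorname{diag}(x_{\mathcal C_J})&A_{\mathcal C_J,\mathcal M_J}\\ A_{\mathcal C_J,\mathcal M_J}^\top&\operatorname{diag}(x_{\mathcal M_J})\end{pmatrix}\succeq0\quad\text{for all }J.$$

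We first show that the value is at most $\Phi$. Let $p$ minimize (2), with zero set $D$. Take $b=\mathbb 1_D$ and $A_{ij}=\mathbb 1\{i,j\notin D\}$. Take $x_i=1/p_i$ outside $D$, and $x_i=B_i^{-1}\sum_{j\in D}B_j$ on $D$. By Schur complements, the matrix constraints reduce to $\sum_{i\in D}1/x_i\le1$ and to (1). Both hold, and the objective equals $\Phi$.

Conversely, take any feasible point and let $D=\{i:b_i>1/3\}$. For $i\notin D$, the constraint with $J=I_i$ gives $x_i\ge A_{ii}\ge1/3$. Set $p_i=1/(3x_i)$ outside $D$ and $p_i=0$ on $D$. Since $A_{ij}\ge1/3$ for $i,j\notin D$, Cauchy–Schwarz for the second matrix gives

$$\Big(\frac{p(\mathcal C_J)p(\mathcal M_J)}3\Big)^2\le\sum_{i\in\mathcal C_J}p_i^2x_i\sum_{j\in\mathcal M_J}p_j^2x_j=\frac{p(\mathcal C_J)p(\mathcal M_J)}9.$$

Hence $p$ is admissible. The first matrix constraint gives

$$\Big(\sum_{i\in D}B_i\Big)^2\le9\Big(\sum_{i\in D}B_ib_i\Big)^2\le9\sum_{i\in D}B_i^2x_i.$$

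The objective of $p$ in (2) is therefore at most $9\sum_iB_i^2x_i$. □

### A.4 Proofs of Proposition 5 and Corollary 6

In this subsection and the next, rescale so that $B_t=1$. The value of (2) is then $\varphi=T^2\Phi/B^2$.

*Upper bound.* Ignore the $\nu(\ell+1)$ outcomes with $\ell_t>\ell$. Minimize $\sum1/p_i$ over admissible positive rates on the remaining outcomes. As in (9), there are multipliers with $\Lambda_i=p_i^{-2}$, so

$$\sum_i\frac1{p_i}=\sum_ip_i\Lambda_i=2\sum_{i,j}p_ip_j\sum_{J:\ i\in\mathcal C_J,\ j\in\mathcal M_J}\lambda_J.$$

The inner sum vanishes unless $I_i$ meets $I_j$. For active $J$,

$$\lambda_J=\sqrt{\lambda_Jp(\mathcal M_J)}\,\sqrt{\lambda_Jp(\mathcal C_J)}.$$

By Cauchy–Schwarz, the inner sum is thus at most $\sqrt{\Lambda_i\Lambda_j}=1/(p_ip_j)$. So $\sum1/p_i$ is at most twice the number of ordered pairs of retained windows that meet. For $s\le t$, the windows $I_s$ and $I_t$ meet only if $s\in I_t$. There are therefore at most $2\sum_{t:\,\ell_t\le\ell}\ell_t$ such ordered pairs.

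*Lower bound.* Let $p$ minimize (2), with zero set $D$. Put $h=\lceil\ell/2\rceil$, and cut time into consecutive blocks of length $h$. Each window of length at least $\ell$ contains a full block. Assign it to the last full block that it contains. A block receives at most $h$ windows.

For a block $J$, let $a_J$ count its assigned windows with positive rate, and let $b_J$ count the periods $t\in J$ with $p_t>0$. These two groups lie in $\mathcal C_J$ and $\mathcal M_J$, respectively. By Cauchy–Schwarz and (1), their two sums of $1/p_t$ have product at least $a_J^2b_J^2$, and hence total at least $2a_Jb_J$. Each outcome appears in at most two groups, so

$$\sum_{t\notin D}\frac1{p_t}\ge\sum_Ja_Jb_J.$$

At most $2|D|/h$ blocks have $b_J<h/2$, and these blocks receive at most $2|D|$ windows. Therefore

$$\varphi\ge|D|^2+\frac h2\big(\nu(\ell)-3|D|\big)_+.$$

If $|D|\ge\nu(\ell)/6$, this is at least $\nu(\ell)^2/36$. Otherwise it is at least $\nu(\ell)\ell/8$. This proves Proposition 5.

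*The corollary.* We apply Theorem 3 throughout. The first claim follows by taking $\ell=T$ in the upper bound.

For the other claims, take $L=\lfloor T^{1/(1+\gamma)}\rfloor$, so that $\nu(L)\asymp L$. The upper bound gives

$$\varphi\le\nu(L)^2+4\sum_{\ell\le L}\nu(\ell).$$

This is $O(T)$ if $\gamma>1$ and $O(L^2)$ if $\gamma<1$. The lower bound matches it at $\ell=1$ and $\ell=L$, respectively. □

### A.5 Proof of Proposition 7

*First arrangement, upper bound.* Say that a window of length $2^k$ has level $k$. The windows of one level are disjoint dyadic blocks. There are $T2^{-k-1}$ of them for $k<K$, and one for $k=K$.

Put $\omega=K^{-1/2}$, and give each level-$k$ window the rate

$$\tfrac17\min\{\omega,\ 2^{-k}/\omega\}\le\tfrac17\,2^{-k/2}.$$

Let $2^{j-1}<|J|\le2^j$. Only windows of level at least $j$ can cover $J$, and at most one per level does. The number of level-$k$ windows meeting $J$ is at most 2 for $k\ge j$, and at most $2^{j-k+1}$ for $k<j$. Hence

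$$p(\mathcal C_J)\le\tfrac17\min\{2^{1-j}/\omega,\ 4\},\qquad p(\mathcal M_J)\le\tfrac17\big(2^{j+2}\omega+8\big).$$

The product is at most $40/49$, so $p$ is admissible. Thus

$$\varphi\le7T\sum_{k=0}^K2^{-k}\big(\omega^{-1}+2^k\omega\big)\le CT\sqrt K.$$

*First arrangement, lower bound.* Let $p$ be optimal, with zero set $D$. Then $|D|\le\sqrt\varphi\le CT^{1/2}K^{1/4}$. For large $K$ and $1\le k\le K/5$, at least $T2^{-k-2}$ level-$k$ windows $I_u$ contain no period of $D$.

For such a window, put $f_u=\sum_{t\in I_u}1/p_t$. Applying (1) with $J=I_u$ and then Cauchy–Schwarz gives

$$\frac1{p_u}\ge\sum_{t\in I_u}p_t\ge\frac{4^k}{f_u}.$$

These windows are disjoint, so $\sum_uf_u\le\varphi$. A second application of Cauchy–Schwarz gives

$$\sum_u\frac1{p_u}\ge\frac{4^k(T2^{-k-2})^2}{\varphi}=\frac{T^2}{16\varphi}.$$

Different levels consist of different outcomes. Summing over $k$ gives $\varphi^2\ge\lfloor K/5\rfloor T^2/16$. Hence $\varphi\asymp T\sqrt K$.

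*Second arrangement.* The sorted windows still lie in $[T]$, because the first $T/2$ have length one and only the last has length above $T/2$. Proposition 5 gives $\varphi\le CTK$, so an optimal $p$ has $|D|\le C\sqrt{TK}$.

For $1\le k\le K/5$, the periods with $\ell_t=2^k$ split into $T2^{-2k-1}$ groups of $2^k$ consecutive periods. For large $K$, at least half of these groups avoid $D$. All windows in a group contain its first period, so their rates sum to at most one. If the group avoids $D$, its reciprocal rates therefore sum to at least $4^k$.

Each such $k$ contributes at least $T/4$ to $\varphi$, and so $\varphi\asymp TK$. Theorem 3 now gives both claims. □

### A.6 Proof of Theorem 8

Let $p$ attain $\Psi$, and order the outcomes as in Section 4.1.

*Upper bound.* Visit the outcomes in order. If no selected window meets $I_i$, select $i$ with probability

$$\frac{p_i}{1-\sum_{u:\,i\in S_u}p_u}.$$

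This is at most one by the constraint at period $s_i$. The earlier windows that meet $I_i$ all contain $s_i$, so at most one of them is selected. By induction, $i$ is selected with probability exactly $p_i$.

Assign the selected windows by independent uniform signs $X_i$, and use the estimator

$$\sum_{i\text{ selected}}\frac{2X_i(Y_i-B_i/2)}{p_i}.$$

It is unbiased on $\mathcal Y$. Under $H_0$, its terms are centered and uncorrelated, so its variance is at most $\sum_iB_i^2/p_i=\Psi$.

*Lower bound.* The optimality conditions give $\lambda_t\ge0$ with

$$\sum_{t\in I_i}\lambda_t=\frac{B_i^2}{p_i^2},\qquad \sum_t\lambda_t=\Psi,$$

where the second identity uses complementary slackness. For independent standard normal $\varepsilon_t$ and a parameter $\theta\in\mathbb R$, set

$$Y_i(\boldsymbol w)=B_i\,\mathbb 1\Big\{\sum_{t\in I_i}\sqrt{\lambda_t}\Big(\varepsilon_t+\theta\sqrt{\lambda_t}\,(2w_t-1)\Big)>0\Big\}.$$

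These outcomes belong to $\mathcal Y$, and they satisfy $H_0$ when $\theta=0$. Moreover,

$$\mathbb E_\theta\tau=\sum_iB_i\big[2H(\theta B_i/p_i)-1\big]=\sqrt{2/\pi}\,\Psi\theta+o(\theta).$$

Given $\boldsymbol W$, the observed outcomes are functions of the independent normal variables $\varepsilon_t+\theta\sqrt{\lambda_t}(2W_t-1)$. Their likelihood ratio against $\theta=0$ has variance $e^{\theta^2\Psi}-1$ under $\theta=0$, whatever the path.

Let $\widehat\tau$ be unbiased on $\mathcal Y$ with $\mathbb E_0\widehat\tau^2<\infty$. Then $\mathbb E_\theta\widehat\tau=\mathbb E_\theta\tau$ and $\mathbb E_0\widehat\tau=0$. Cauchy–Schwarz, as in [4], gives

$$(\mathbb E_\theta\tau)^2\le\big(e^{\theta^2\Psi}-1\big)\,\mathbb E_0\widehat\tau^2.$$

Letting $\theta\to0$ yields $\mathbb E_0\widehat\tau^2\ge2\Psi/\pi$. The left side is an average of design variances over potential outcomes satisfying $H_0$, so the worst such variance is at least $2\Psi/\pi$. □
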